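# A Short Proof of Strong Convergence for Systems of Variational Inequalities with Nonlinear Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of a theorem of Ceng and Yuan. The theorem concerns the strong convergence of a hybrid viscosity implicit iteration for a system of variational inequalities with common fixed-point constraints in a uniformly convex and 2-uniformly smooth Banach space. From the step sizes we build a Banach limit that bounds the distance from the current iterate to any solution. Evaluating this bound at the center of the iterates gives both the existence of the limit and the convergence. The proof uses no weak topology, no demiclosedness principle and no estimate for the difference of successive iterates. Weak sequential continuity of the duality mapping is dropped, and three summability hypotheses are dropped or weakened. The conditions on the viscosity step sizes and the summability of the asymptotic nonexpansiveness errors are retained.

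**Keywords:** implicit iterations; variational inequalities; pseudocontractions; asymptotically nonexpansive mapping; Banach limit; asymptotic center

## 1. Introduction

Let $E$ be a real smooth Banach space. Its normalized duality mapping $j:E\to E^*$ is determined by $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. Let $C\subset E$ be nonempty, closed and convex, and write $\mathrm{Fix}(T)$ for the fixed-point set of a mapping $T$. For $T:C\to C$, put

$$c_n:=\max\Big\{0,\ \sup_{x,y\in C}\big(\|T^nx-T^ny\|-\|x-y\|\big)\Big\}.\tag{1}$$

A continuous $T$ with $c_n\to0$ is *asymptotically nonexpansive in the intermediate sense* [1]. A mapping $P:C\to C$ is *pseudocontractive* if $\langle Px-Py,j(x-y)\rangle\le\|x-y\|^2$ for all $x,y\in C$. Equivalently [2],

$$\|x-y\|\le\|x-y+r((I-P)x-(I-P)y)\|,\qquad\forall x,y\in C,\ r\ge0.\tag{2}$$

A mapping $B:C\to E$ is *$\alpha$-inverse-strongly accretive*, where $\alpha>0$, if $\langle Bx-By,j(x-y)\rangle\ge\alpha\|Bx-By\|^2$ for all $x,y\in C$.

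Given $B_1,B_2:C\to E$ and $\mu_1,\mu_2>0$, the general system of variational inequalities (GSVI) asks for $(x^*,y^*)\in C\times C$ with

$$\begin{cases}\langle\mu_1B_1y^*+x^*-y^*,\,j(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle\mu_2B_2x^*+y^*-x^*,\,j(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases}\tag{3}$$

Ceng, Wang and Yao [3] recast (3) as a fixed-point problem in Hilbert spaces. Ceng and Yuan [4] added the constraints that $x^*$ be fixed by countably many Lipschitzian pseudocontractions and by a mapping that is asymptotically nonexpansive in the intermediate sense. They proved strong convergence of a viscosity iteration for this problem. Their seven-step proof first shows that $x_{n+1}-x_n\to0$ and that each residual tends to zero. It then passes to weak cluster points, using two demiclosedness results and a weakly sequentially continuous duality mapping. The limit is defined through a sunny nonexpansive retraction onto the solution set, whose existence is taken as given.

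Related iterations have been analyzed under fewer assumptions. Imnang [5] treated a system of variational inequalities with one nonexpansive constraint without weak continuity of $j$. Saejung [6] and Aoyama and Toyoda [7] studied Halpern iterations for strongly nonexpansive mappings and sequences. The proof in [7] rests on Reich's theorem on approximating curves [8] and on a subsequence lemma of Maingé [9]. A subsequence argument was recently applied to a Hilbert space version of (3) by Sulaver [10]. The results in [6,7,10] do not need the step sizes to have bounded variation. They do not contain the theorem of [4], in which the powers $T^n$ need not be nonexpansive.

In this paper, we prove the theorem of [4] by a different route. The basic recursion bounds $\|x_n-p\|^2$, for each solution $p$, by a weighted average over the earlier iterates. In the limit these weights define a Banach limit. The center of the iterates for this Banach limit is a solution, and at the center the troublesome linear term averages to zero. The iterates are therefore forced to approach the center, which need not be known in advance.

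Several ingredients are classical. Centers go back to Edelstein [11], and the minimization of a Banach limit of squared distances to Reich [8] and Takahashi and Ueda [12]. Shioji and Takahashi [13] used Banach limits for the Halpern iteration. Step 2 below is an averaged form of the strong nonexpansiveness argument of Bruck and Reich [14]. The new element, to our knowledge, is the choice of the Banach limit in Lemma 5 and its use in Step 4.

## 2. Preliminaries

From now on, $E$ is uniformly convex and 2-uniformly smooth. Then $j$ is norm-to-norm continuous, and there is $\kappa>0$ such that (see [15])

$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+2\kappa^2\|y\|^2,\qquad\forall x,y\in E.\tag{4}$$

We fix any such $\kappa$, for instance the 2-uniformly smooth constant used in [4]. We let $\Pi_C$ be a sunny nonexpansive retraction of $E$ onto $C$. Here *sunny* means that $\Pi_C(\Pi_Cx+t(x-\Pi_Cx))=\Pi_Cx$ for all $x\in E$ and $t\ge0$.

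Lemmas 1–4 are standard, and we include their short proofs. The first is a special case of a theorem of Deimling [16].

**Lemma 1.** *Let $P:C\to C$ be an $\ell$-Lipschitzian pseudocontraction, $x\in C$ and $\lambda\in(0,1]$. There is a unique $u\in C$ with $u=\lambda x+(1-\lambda)Pu$.*

**Proof.** The mapping $Du:=u-\lambda x-(1-\lambda)Pu$ is $(1+\ell)$-Lipschitzian, and $\langle Du-Du',j(u-u')\rangle\ge\lambda\|u-u'\|^2$. For $t\in(0,1]$, the mapping $I-tD$ sends $C$ into $C$. By (4), its squared Lipschitz constant is at most $1-2t\lambda+2\kappa^2t^2(1+\ell)^2$. Hence it is a contraction for small $t$. □

**Lemma 2.** *Write $v=x-x'$.*

*(i) Suppose that $w=\Pi_Cx-\Pi_Cx'$, or that $w=u-u'$, where $u,u'$ correspond to $x,x'\in C$ in Lemma 1. Then*

$$\|w\|\le\tfrac12\|v+w\|.\tag{5}$$

*(ii) Suppose that $w=(I-\mu B)x-(I-\mu B)x'$, where $B$ is $\alpha$-inverse-strongly accretive and $0<\mu\kappa^2<\alpha$. Then, with $\delta=2(\alpha-\mu\kappa^2)/\mu>0$,*

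$$\|w\|^2+\delta\|v-w\|^2\le\|v\|^2.\tag{6}$$

*In all cases $\|w\|\le\|v\|$.*

**Proof.** (i) For the retraction, apply nonexpansiveness to the identities $\Pi_Cx=\Pi_C(\frac12(x+\Pi_Cx))$ and $\Pi_Cx'=\Pi_C(\frac12(x'+\Pi_Cx'))$. In the other case, apply (2) to
$$\tfrac12(v+w)=w+\tfrac{1-\lambda}{2\lambda}\big((I-P)u-(I-P)u'\big).$$

(ii) Put $b=Bx-Bx'$, so that $w=v-\mu b$. By (4), $\|w\|^2\le\|v\|^2-2\mu(\alpha-\mu\kappa^2)\|b\|^2$. □

**Lemma 3.** *For all $r,\varepsilon>0$ there is $K>0$ such that, whenever $\|v\|,\|w\|\le r$,*

$$\|v-w\|^2\le\varepsilon+K\big(2\|v\|^2+2\|w\|^2-\|v+w\|^2\big).\tag{7}$$

**Proof.** The bracket is at least $(\|v\|-\|w\|)^2$. If no $K$ works, there are bounded $v_k,w_k$ with $\|v_k-w_k\|^2>\varepsilon$ for which the bracket tends to zero. Along a subsequence, $\|v_k\|$, $\|w_k\|$ and $\frac12\|v_k+w_k\|$ have a common limit. Uniform convexity then gives $v_k-w_k\to0$, a contradiction. □

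A *Banach limit* is a linear functional $M$ on the bounded real sequences such that $\liminf g_n\le M(g_n)\le\limsup g_n$ and $M(g_{n+1})=M(g_n)$. For a bounded sequence $\{v_n\}\subset E$, put

$$\|v_n\|_M:=\big(M(\|v_n\|^2)\big)^{1/2}.$$

This is a shift-invariant seminorm that vanishes on null sequences. By Minkowski's inequality, if $\|v_n\|\le\|v_n'\|+\|v_n''\|$ for large $n$, then $\|v_n\|_M\le\|v'_n\|_M+\|v''_n\|_M$.

**Lemma 4.** *Let $M$ be a Banach limit, and let $\{v_n\},\{w_n\},\{x_n\}\subset E$ be bounded.*

*(i) If $\|v_n\|_M=\|w_n\|_M$ and $(v_n,w_n)$ satisfies (5) for all large $n$, then $\|v_n-w_n\|_M=0$. The same holds with (6), for a fixed $\delta>0$, in place of (5).*

*(ii) The function $\rho(z)=\|x_n-z\|_M$ has a unique minimizer $\bar x$ in $E$, called the center of $\{x_n\}$. Every minimizing sequence converges to $\bar x$, and*

$$M\big(\langle e,j(x_n-\bar x)\rangle\big)=0,\qquad\forall e\in E.\tag{8}$$

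**Proof.** Applying $M$ shows that (7) also holds for $\|\cdot\|_M$, for sequences bounded by $r$.

(i) Under (5), the bracket in this version of (7) is at most $0$, and $\varepsilon$ is arbitrary. Under (6), simply apply $M$.

(ii) A minimizing sequence $\{\zeta_k\}$ is bounded. Taking $v_n=x_n-\zeta_k$ and $w_n=x_n-\zeta_l$, we obtain, with $K$ independent of $k$ and $l$,
$$\|\zeta_k-\zeta_l\|^2\le\varepsilon+K\big(2\rho(\zeta_k)^2+2\rho(\zeta_l)^2-4\inf\rho^2\big).$$
So every minimizing sequence is Cauchy. Interlacing two of them shows that all have the same limit $\bar x$, which minimizes the continuous function $\rho$. Finally, by (4), for every real $t$,
$$0\le\rho(\bar x-te)^2-\rho(\bar x)^2\le2t\,M\big(\langle e,j(x_n-\bar x)\rangle\big)+2\kappa^2t^2\|e\|^2.$$
This forces (8). □

The next lemma is the key to the proof. It takes the place of the usual recursion lemma for real sequences (see [17]), from which its first observation is borrowed.

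**Lemma 5.** *Let $\{s_n\}\subset[0,1]$ satisfy $s_n\to0$, $\sum s_n=\infty$ and $\sum|s_n-s_{n-1}|<\infty$. Let $\mathcal U$ be a free ultrafilter on $\mathbb N$. There is a Banach limit $M$ such that, for all bounded real $\{a_n\},\{h_n\}$ and all absolutely summable $\{e_n\}$,*

$$a_{n+1}\le a_n-s_nh_n+e_n\ \text{ for large }n\quad\Longrightarrow\quad\lim_{\mathcal U}a_n+M(h_n)\le M(a_n).\tag{9}$$

**Proof.** First observe that if $b_{n+1}\le(1-s_n)b_n+e_n$ for large $n$, then $\limsup b_n\le0$. Indeed, for large $m$ and $N>m$,
$$b_N\le b_m\prod_{n=m}^{N-1}(1-s_n)+\sum_{n\ge m}|e_n|,$$
and we let $N\to\infty$ and then $m\to\infty$.

For a bounded sequence $\{g_n\}$, define
$$\hat g_0=0,\qquad\hat g_{n+1}=(1-s_n)\hat g_n+s_ng_n,\qquad M(g_n):=\lim_{\mathcal U}\hat g_n.$$
The functional $M$ is linear. If $g_n\le\eta$ for large $n$, the observation with $b_n=\hat g_n-\eta$ gives $M(g_n)\le\eta$. Thus $M$ lies between $\liminf$ and $\limsup$. To prove (9), take $g_n=a_n-h_n$ and apply the observation to $b_n=a_n-\hat g_n$.

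It remains to check shift invariance. For bounded $\{g_n\}$, the null sequence $a_n=s_{n-1}g_n$ satisfies
$$a_{n+1}=a_n-s_n(g_n-g_{n+1})+(s_n-s_{n-1})g_n.$$
Hence (9) gives $M(g_n-g_{n+1})\le0$. Replacing $g_n$ by $-g_n$ gives equality. □

## 3. Main Results

**Theorem 1.** *Let $C$ be a nonempty closed convex set in a uniformly convex and 2-uniformly smooth Banach space $E$, and let $\Pi_C$ be a sunny nonexpansive retraction of $E$ onto $C$. Assume the following.*

- *$B_1,B_2:C\to E$ are $\alpha$- and $\beta$-inverse-strongly accretive, respectively, with $0<\mu_1\kappa^2<\alpha$ and $0<\mu_2\kappa^2<\beta$. Put $G:=\Pi_C(I-\mu_1B_1)\Pi_C(I-\mu_2B_2)$.*
- *$f:C\to C$ is a contraction with coefficient $\gamma\in[0,1)$, and $F:E\to E$ is bounded and linear with $\langle Fx,j(x)\rangle\ge\bar\gamma\|x\|^2$ for all $x\in E$. Moreover, $\theta>0$ and $\gamma<\theta\bar\gamma$.*
- *$T:C\to C$ is uniformly continuous and $\sum c_n<\infty$, with $c_n$ as in (1).*
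- *$S_n:C\to C$ are $\ell$-Lipschitzian pseudocontractions converging pointwise to a mapping $S$ with $\mathrm{Fix}(S)=\bigcap_n\mathrm{Fix}(S_n)$.*
- *$\Omega:=\bigcap_n\mathrm{Fix}(S_n)\cap\mathrm{Fix}(G)\cap\mathrm{Fix}(T)\ne\emptyset$.*

*Starting from $x_0\in C$, let*

$$\begin{cases}u_n=\beta_nx_n+(1-\beta_n)S_nu_n,\\ z_n=\Pi_C(u_n-\mu_2B_2u_n),\\ y_n=\Pi_C(z_n-\mu_1B_1z_n),\\ x_{n+1}=\Pi_C[\alpha_nf(x_n)+(I-\alpha_n\theta F)T^ny_n],\qquad n\ge0,\end{cases}\tag{10}$$

*where $\{\alpha_n\},\{\beta_n\}\subset[0,1]$. Suppose that*

*(i) $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_n-\alpha_{n-1}|<\infty$;*

*(ii) $\beta_n>0$ for all large $n$, and $\limsup\beta_n<1$;*

*(iii) $\|T^{n+1}y_n-T^ny_n\|\to0$.*

*Then $\{x_n\}$ converges strongly to a point $x^*\in\Omega$, and*

*(a) $x^*$ is the only point of $\Omega$ with $\langle f(x^*)-\theta Fx^*,j(p-x^*)\rangle\le0$ for all $p\in\Omega$;*

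*(b) $(x^*,y^*)$ solves the GSVI (3), where $y^*=\Pi_C(x^*-\mu_2B_2x^*)$.*

**Proof.** Lemma 1 provides $u_n$ when $\beta_n>0$. When $\beta_n=0$, any fixed point of $S_n$ may serve as $u_n$. All estimates below are for large $n$. Put
$$A=\theta F-f,\qquad t_n=T^ny_n,\qquad d_n=\theta Ft_n-f(x_n),$$
so that $x_{n+1}=\Pi_C(t_n-\alpha_nd_n)$. Fix $\tau\in(0,1)$ with $\tau<\theta\bar\gamma-\gamma$.

**Step 1.** *We claim that the iterates are bounded and that $x_{n+1}-t_n\to0$.*

Let $p\in\Omega$ and $q=\Pi_C(p-\mu_2B_2p)$, so that $p=\Pi_C(q-\mu_1B_1q)$. We follow the difference from $p$ through the first three lines of (10):

$$\begin{aligned}v_n^0&=x_n-p,&v_n^1&=u_n-p,\\ v_n^2&=(I-\mu_2B_2)u_n-(I-\mu_2B_2)p,&v_n^3&=z_n-q,\\ v_n^4&=(I-\mu_1B_1)z_n-(I-\mu_1B_1)q,&v_n^5&=y_n-p.\end{aligned}$$

By Lemma 2, the pair $(v_n^{i-1},v_n^i)$ satisfies (5) for $i=1,3,5$ and (6) for $i=2,4$. In particular,

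$$\|t_n-p\|-c_n\le\|v_n^5\|\le\cdots\le\|v_n^0\|=\|x_n-p\|.\tag{11}$$

By (4), $\|I-\alpha_n\theta F\|^2\le1-2\alpha_n\theta\bar\gamma+2\kappa^2\alpha_n^2\theta^2\|F\|^2$. Since $\alpha_n\to0$, this gives $\|I-\alpha_n\theta F\|\le1-(\gamma+\tau)\alpha_n$. Therefore

$$\begin{aligned}\|x_{n+1}-p\|&\le\|(I-\alpha_n\theta F)(t_n-p)+\alpha_n(f(x_n)-f(p))-\alpha_nAp\|\\&\le(1-\tau\alpha_n)\|x_n-p\|+\alpha_n\|Ap\|+c_n\\&\le\max\{\|x_n-p\|,\|Ap\|/\tau\}+c_n.\end{aligned}$$

As $\sum c_n<\infty$, the sequence $\{x_n\}$ is bounded. By (11), so are $\{v_n^i\}$, $\{t_n\}$ and $\{d_n\}$. Since $t_n\in C$, we have $\|x_{n+1}-t_n\|\le\alpha_n\|d_n\|\to0$.

Now fix a free ultrafilter $\mathcal U$. Let $M$ be the Banach limit of Lemma 5 for $s_n=\tau\alpha_n$, and put $\rho(z)=\|x_n-z\|_M$.

**Step 2.** *We claim that $\|x_n-u_n\|_M=0$ and that*

$$\rho(z)=\|u_n-z\|_M=\|y_n-z\|_M=\|t_n-z\|_M,\qquad\forall z\in E.\tag{12}$$

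Step 1 and shift invariance give $\|t_n-z\|_M=\|x_{n+1}-z\|_M=\rho(z)$. So the two ends of (11) agree in the mean, and the six numbers $\|v_n^i\|_M$ are equal. By Lemma 4(i), $\|v_n^{i-1}-v_n^i\|_M=0$ for $i=1,\dots,5$. The claim follows because $x_n-u_n=v_n^0-v_n^1$ and $u_n-y_n=v_n^1-v_n^5$.

**Step 3.** *We claim that the center $\bar x$ of $\{x_n\}$ belongs to $\Omega$.*

By Lemma 4(ii), any $z$ with $\rho(z)\le\rho(\bar x)$ equals $\bar x$. Since $x_n\in C$, we have $\rho(\Pi_C\bar x)\le\rho(\bar x)$, so $\bar x\in C$. Next, $G$ is nonexpansive by Lemma 2, and $y_n=Gu_n$. Hence (12) gives
$$\rho(G\bar x)=\|Gu_n-G\bar x\|_M\le\|u_n-\bar x\|_M=\rho(\bar x),$$
so $G\bar x=\bar x$.

The pointwise limit $S$ is an $\ell$-Lipschitzian pseudocontraction. Lemma 1 with $\lambda=\frac12$ gives $w\in C$ with $2w-Sw=\bar x$. By (2) for $S_n$,
$$\begin{aligned}\|u_n-w\|&\le\|(2u_n-S_nu_n)-(2w-S_nw)\|\\&\le\|u_n-\bar x\|+\|u_n-S_nu_n\|+\|S_nw-Sw\|.\end{aligned}$$
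The last term tends to zero. Also $u_n-S_nu_n=\frac{\beta_n}{1-\beta_n}(x_n-u_n)$, so $\|u_n-S_nu_n\|_M=0$ by (ii) and Step 2. Thus $\rho(w)\le\rho(\bar x)$. Hence $w=\bar x$, that is, $\bar x\in\mathrm{Fix}(S)=\bigcap_n\mathrm{Fix}(S_n)$.

Finally, (iii) says that $Tt_n-t_n\to0$. By uniform continuity, $T^mt_n-t_n\to0$ for each fixed $m$. From
$$\|t_n-T^m\bar x\|\le\|t_n-T^mt_n\|+\|t_n-\bar x\|+c_m$$
and (12), we get $\rho(T^m\bar x)\le\rho(\bar x)+c_m$. So $\{T^m\bar x\}$ is a minimizing sequence and converges to $\bar x$. Continuity of $T$ gives $T\bar x=\bar x$.

**Step 4.** *We claim that $\lim_{\mathcal U}\|x_n-\bar x\|=0$ and that*

$$\langle A\bar x,j(\bar x-p)\rangle\le0,\qquad\forall p\in\Omega.\tag{13}$$

Let $p\in\Omega$. By (4) and (11),
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\alpha_n\big(\langle d_n,j(t_n-p)\rangle-\kappa^2\alpha_n\|d_n\|^2\big)+e_n,$$
where $e_n=c_n(2\|x_n-p\|+c_n)$ is summable. Since $\alpha_n\|d_n\|^2\to0$, (9) yields

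$$\lim_{\mathcal U}\|x_n-p\|^2+\frac2\tau M\big(\langle d_n,j(t_n-p)\rangle\big)\le\rho(p)^2.\tag{14}$$

We first take $p=\bar x$, which Step 3 allows. Writing $d_n=\theta F(t_n-\bar x)-(f(x_n)-f(\bar x))+A\bar x$, we find
$$\langle d_n,j(t_n-\bar x)\rangle\ge\theta\bar\gamma\|t_n-\bar x\|^2-\tfrac\gamma2\big(\|x_n-\bar x\|^2+\|t_n-\bar x\|^2\big)+\langle A\bar x,j(t_n-\bar x)\rangle.$$
By (12), $\bar x$ is also the center of $\{t_n\}$, so the last term has mean zero by (8). The mean of the left side is therefore at least $\tau\rho(\bar x)^2$, and (14) gives
$$\lim_{\mathcal U}\|x_n-\bar x\|^2+2\rho(\bar x)^2\le\rho(\bar x)^2.$$
Hence $\lim_{\mathcal U}\|x_n-\bar x\|=0$ and $\rho(\bar x)=0$.

For any $p\in\Omega$, we now have $\lim_{\mathcal U}\|x_n-p\|=\|\bar x-p\|=\rho(p)$. Thus (14) reduces to $M(\Phi(t_n,x_n))\le0$, where $\Phi(t,x):=\langle\theta Ft-f(x),j(t-p)\rangle$. The function $\Phi$ is continuous, and it is bounded on bounded sets. So for each $\varepsilon>0$ there is $K$ with
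$$|\Phi(t_n,x_n)-\Phi(\bar x,\bar x)|\le\varepsilon+K\big(\|t_n-\bar x\|^2+\|x_n-\bar x\|^2\big).$$
The bracket has mean $2\rho(\bar x)^2=0$. Hence $\Phi(\bar x,\bar x)=M(\Phi(t_n,x_n))\le0$, which is (13).

**Step 5.** *We claim that $\{x_n\}$ converges and that (a) and (b) hold.*

If $\bar x,\bar x'\in\Omega$ both satisfy (13), adding the two inequalities gives
$$\tau\|\bar x-\bar x'\|^2\le\langle A\bar x-A\bar x',j(\bar x-\bar x')\rangle\le0.$$
So (13) has exactly one solution $x^*$ in $\Omega$, and it does not depend on $\mathcal U$. By Step 4, $\lim_{\mathcal U}\|x_n-x^*\|=0$ for every free ultrafilter $\mathcal U$. Every infinite set of indices belongs to some free ultrafilter, so $x_n\to x^*$. Since $j$ is odd, (13) is the inequality in (a).

For (b), let $z\in E$, $x\in C$ and $t>0$. As $\Pi_C$ is sunny and nonexpansive,
$$\|\Pi_Cz-x\|\le\|\Pi_Cz-x+t(z-\Pi_Cz)\|.$$
Squaring, using (4) and letting $t\downarrow0$, we get $\langle\Pi_Cz-z,j(x-\Pi_Cz)\rangle\ge0$. For $z=y^*-\mu_1B_1y^*$ we have $\Pi_Cz=Gx^*=x^*$, which gives the first line of (3). The choice $z=x^*-\mu_2B_2x^*$ gives the second. □

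**Remark 1.** Theorem 1 contains [4, Theorem 1], where $\mathrm{Fix}(G)$ is denoted by $\mathrm{GSVI}(C,B_1,B_2)$. That theorem has the following additional hypotheses.

- The mapping $j$ is weakly sequentially continuous, $\theta\le\|F\|^{-1}$, $\liminf\beta_n>0$ and $\sum|\beta_n-\beta_{n-1}|<\infty$. None of these is used here, apart from $\beta_n>0$ for large $n$.
- $\sum_n\sup_{x\in D}\|S_nx-S_{n-1}x\|<\infty$ for every bounded $D\subset C$. Here pointwise convergence suffices.
- $\sum\|T^{n+1}y_n-T^ny_n\|<\infty$. Here (iii) suffices.

**Example 1.** Let $E=L^r[0,1]$ with $2<r<\infty$, and let $C$ be the cone of nonnegative functions, with $\Pi_Cx=\max\{x,0\}$. These meet the requirements of Theorem 1 on the space and the retraction. They do not meet those of [4], by an example of Opial [18]. Let $g$ be 1-periodic, equal to $2$ on $[0,\frac13)$ and to $-1$ on $[\frac13,1)$. Then $g(n\,\cdot)$ tends weakly to $0$, while $j(g(n\,\cdot))$ tends weakly to a nonzero constant.

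## 4. Applications

We record two special cases, corresponding to the applications in [4]. A mapping $P:C\to C$ is *$\lambda$-strictly pseudocontractive*, where $\lambda\in(0,1)$, if $I-P$ is $\lambda$-inverse-strongly accretive.

**Theorem 2.** *Let $P_1,P_2:C\to C$ be $\alpha$- and $\beta$-strictly pseudocontractive, respectively, and let $\mu_1,\mu_2\le1$. Put $B_i=I-P_i$, and assume the remaining hypotheses of Theorem 1. Replace the second and third lines of (10) by*
$$z_n=(1-\mu_2)u_n+\mu_2P_2u_n,\qquad y_n=(1-\mu_1)z_n+\mu_1P_1z_n.$$
*Then the conclusions of Theorem 1 hold, with $y^*=(1-\mu_2)x^*+\mu_2P_2x^*$.*

**Proof.** The mappings $I-\mu_iB_i=(1-\mu_i)I+\mu_iP_i$ send $C$ into $C$. So the two inner retractions in (10) act as the identity. □

**Theorem 3.** *Let $C$ be bounded. In Theorems 1 and 2, the assumption that $T$ is uniformly continuous with $\sum c_n<\infty$ may be replaced by*
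$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|,\qquad\forall x,y\in C,\ n\ge0,$$
*where $\theta_n\ge0$ and $\sum\theta_n<\infty$.*

**Proof.** Such a $T$ is Lipschitzian, and $c_n\le\theta_n\operatorname{diam}(C)$. □

## 5. Conclusions

We proved the convergence theorem of Ceng and Yuan, under weaker hypotheses, from the single inequality (14). Evaluated at the center of the iterates, this inequality gives convergence along an ultrafilter. Evaluated at the other points of $\Omega$, it identifies the limit. The proof also establishes that the variational inequality in (a) has a solution, without a retraction onto $\Omega$.

## References

1. Bruck, R.E.; Kuczumow, T.; Reich, S. Convergence of iterates of asymptotically nonexpansive mappings in Banach spaces with the uniform Opial property. *Colloq. Math.* **1993**, *65*, 169–179.
2. Kato, T. Nonlinear semigroups and evolution equations. *J. Math. Soc. Jpn.* **1967**, *19*, 508–520.
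3. Ceng, L.C.; Wang, C.Y.; Yao, J.C. Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities. *Math. Methods Oper. Res.* **2008**, *67*, 375–390.
4. Ceng, L.C.; Yuan, Q. Systems of variational inequalities with nonlinear operators. *Mathematics* **2019**, *7*, 338.
5. Imnang, S. Viscosity iterative method for a new general system of variational inequalities in Banach spaces. *J. Inequal. Appl.* **2013**, *2013*, 249.
6. Saejung, S. Halpern's iteration in Banach spaces. *Nonlinear Anal.* **2010**, *73*, 3431–3439.
7. Aoyama, K.; Toyoda, M. Approximation of common fixed points of strongly nonexpansive sequences in a Banach space. *arXiv* **2018**, arXiv:1804.10757.
8. Reich, S. Strong convergence theorems for resolvents of accretive operators in Banach spaces. *J. Math. Anal. Appl.* **1980**, *75*, 287–292.
9. Maingé, P.E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **2008**, *16*, 899–912.
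10. Sulaver, E. Strong viscosity convergence and weight-dependent rates for countable W-mapping systems. Preprint, arXiv:2612.42517.
11. Edelstein, M. The construction of an asymptotic center with a fixed-point property. *Bull. Am. Math. Soc.* **1972**, *78*, 206–208.
12. Takahashi, W.; Ueda, Y. On Reich's strong convergence theorems for resolvents of accretive operators. *J. Math. Anal. Appl.* **1984**, *104*, 546–553.
13. Shioji, N.; Takahashi, W. Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. *Proc. Am. Math. Soc.* **1997**, *125*, 3641–3645.
14. Bruck, R.E.; Reich, S. Nonexpansive projections and resolvents of accretive operators in Banach spaces. *Houston J. Math.* **1977**, *3*, 459–470.
15. Xu, H.K. Inequalities in Banach spaces with applications. *Nonlinear Anal.* **1991**, *16*, 1127–1138.
16. Deimling, K. Zeros of accretive operators. *Manuscr. Math.* **1974**, *13*, 365–374.
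17. Xu, H.K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
18. Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Am. Math. Soc.* **1967**, *73*, 591–597.
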